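\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The radius of convergence of the low-rank symplectic
gradient adjustment method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work investigates how far from a Nash equilibrium the low-rank
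symplectic gradient adjustment (LRSGA) method can be started. In smooth
strongly monotone games, the exact SGA method converges globally once the
stepsize $\eta$ and the adjustment parameter $\tau$ are small. We prove that
LRSGA does not. Even with the exact initial Jacobian, arbitrarily small
parameters and a condition number arbitrarily close to one, it can diverge,
both in zero-sum games and in strongly convex minimization. Its radius of
convergence $R_*$ is nevertheless very large. For a Lipschitz continuous
Hessian and polynomially related parameters, we obtain the two-sided estimate
$\log R_*\asymp \eta/\tau^2+\log(1/\tau)$. For a general modulus of continuity
of the Hessian, local convergence is guaranteed if and only if a square-Dini
condition holds. Global convergence is recovered by restarting once in about
$\tau^{-2}$ steps. For scalar players and small $\tau/\eta$, it holds without
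restarts.
\end{abstract}

\noindent\textbf{MSC (2020):} 65H10, 90C53, 91A10, 47H05

\section{Introduction}\label{sec:intro}

Many problems in machine learning involve several losses that are minimized
with respect to different groups of variables; see, e.g.,
\cite{Balduzzi,Letcher,Schaefer}. With two players, the task is to compute a
Nash equilibrium (NE), that is, a point $w_*=(x_*,y_*)\in\R^m\times\R^n$ with
\begin{equation}\label{eq:NE}
f(x_*,y_*)=\min_{x}f(x,y_*),\qquad g(x_*,y_*)=\min_y g(x_*,y).
\end{equation}
Let $F=(\partial_xf,\partial_yg)$. We consider iterations of the form
\begin{equation}\label{eq:iter}
w_{k+1}=w_k-\eta\,(I-\tau\alpha_k)F(w_k),
\end{equation}
where $\eta,\tau>0$ and $\alpha_k$ is skew-symmetric. The choice $\alpha_k=0$
gives gradient descent-ascent (GDA). The symplectic gradient adjustment (SGA)
method \cite{Balduzzi,Letcher} uses the antisymmetric part of $DF(w_k)$, in
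order to damp the rotation of the iterates. The low-rank SGA (LRSGA) method of
Vater, Foglia, Colao and Borz\`i \cite{VFCB} avoids second derivatives by
extracting $\alpha_k$ from a matrix maintained with Broyden's update
\cite{Broyden}.

The convergence theory of LRSGA is local. In \cite[Theorem~5.4]{VFCB}, linear
convergence is proved when $DF$ is Lipschitz continuous and the initial point
and matrix are close to $w_*$ and $DF(w_*)$. The radius provided by that proof
is of order at most $\eta/\tau$. The local theorem is extended to more players
in \cite{Multi}, and a limited-memory variant is proposed in \cite{LM}. Global
results are available for other quasi-Newton schemes, such as the
extragradient method of \cite{JM}, which updates its matrix by online
learning.

On the other hand, in the nonlinear experiment of \cite[Section~6.2]{VFCB},
LRSGA converges from every distance tested. Moreover, if $F$ is strongly
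monotone and Lipschitz continuous, then GDA and SGA converge globally for
small $\eta$ and $\tau$. This suggests the following question. How much of the
domain of convergence of SGA is lost through the rank-one updates, and how
does the loss depend on the two parameters?

We show that the worst-case radius of convergence $R_*$ of LRSGA is finite.
If $DF$ is Lipschitz continuous, then
\begin{equation}\label{eq:law}
\log R_*\asymp\frac{\eta}{\tau^2}+\log\frac1\tau
\end{equation}
as $\eta,\tau\to0$, provided that $\eta$ is at least a fixed power of $\tau$.
For example, when $\tau/\eta$ is fixed, the radius in \cite{VFCB} stays
bounded, whereas the true radius is $\exp(\Theta(1/\eta))$. More generally,
let $DF$ have modulus of continuity $\omega$, and set
\begin{equation}\label{eq:Phi}
\Phi(R)=\int_0^R\frac{\omega(r)^2}{r}\,dr .
\end{equation}
We prove convergence from distance $R$ if $\Phi(R)\le c\,\eta/\tau^2$, and we
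construct a divergent example if $\Phi(\eta R)\ge C\max\{1,\eta/\tau^2\}$. The
examples have three variables per player and use the exact initial Jacobian.
Divergence occurs even when $f=g$, in which case the matrix that LRSGA tries
to approximate is zero and SGA is gradient descent.

The exponent in \eqref{eq:law} arises as follows. Each update adds at most a
constant to the \emph{square} of the error of the secant matrix, and this
error is harmless until it is of order $1/\tau$. Hence about $\tau^{-2}$ steps
are safe, and each of them contracts by a factor $e^{-c\eta}$. Most of our
work goes into the converse. We show that the error can grow this fast along
the method's own trajectory, and that it can take a form which later updates
do not correct.

Several of our tools have a history. The orthogonality identity for Broyden's
update and the bounded deterioration estimates are classical
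\cite{BDM,DS,MT}. The square-Dini condition $\Phi<\infty$ is used as a
sufficient hypothesis for a BFGS-type scheme in \cite{An}. Counterexamples
obtained by prescribing the iterates and then interpolating are known for the
BFGS method \cite{Dai,Mascarenhas}. The drift of our secant matrices resembles
parameter drift in adaptive filters \cite{SLJB}, and we produce it with small
loops that enclose area, an idea from nonholonomic control \cite{Brockett}.

Section~\ref{sec:games} specifies the class of games, and
Section~\ref{sec:method} recalls the method and defines its radius of
convergence. The convergence results are proved in Section~\ref{sec:conv}. In
Section~\ref{sec:div}, we construct the divergent examples and deduce
\eqref{eq:law}. Conclusions and open questions follow.

\section{Strongly monotone games and their regularity}\label{sec:games}

Let $f,g\in C^2(\R^{m+n})$. We call $F$ the game gradient and $H=DF$ the game
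Hessian, and we write $A=(H-H^T)/2$. The Euclidean and spectral norms are
denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$.

Fix $L>1$. A \emph{modulus} is a continuous, concave, nondecreasing function
$\omega:[0,\infty)\to[0,2L]$ that vanishes only at $0$. Concavity gives
\begin{equation}\label{eq:concave}
\omega(r)\ge\omega(\varrho)\min\{1,r/\varrho\},\qquad r,\varrho>0 .
\end{equation}

\begin{definition}
The class $\cG(L,\omega)$ consists of the games, in any dimensions $m$ and
$n$, such that for all $w,\tilde w,v\in\R^{m+n}$,
\[
\langle H(w)v,v\rangle\ge\|v\|^2,\qquad \|H(w)\|\le L,\qquad
\|H(w)-H(\tilde w)\|\le\omega(\|w-\tilde w\|).
\]
\end{definition}

The constant of strong monotonicity is normalized to one, so $L$ is the
condition number. Each game in the class has a unique zero $w_*$ of $F$. Each
loss is strongly convex in its player's variable, so $w_*$ is the unique
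solution of \eqref{eq:NE}. It is a stable NE in the sense of \cite{VFCB}. An
$M$-Lipschitz game Hessian corresponds to $\omega(r)=\min\{Mr,2L\}$.

\section{The LRSGA method and its radius of convergence}\label{sec:method}

For a matrix $B$ partitioned according to the two players, define
\[
\Pi(B)=\frac12\begin{pmatrix}0&B_{12}-B_{21}^T\\ B_{21}-B_{12}^T&0\end{pmatrix}.
\]
The matrix $\Pi(B)$ is skew-symmetric, $\|\Pi(B)\|\le\|B\|$, and $\Pi(H)=A$.
We stack the two secant matrices of \cite{VFCB} into one square matrix $B_k$.
With $s_k=w_{k+1}-w_k$, the LRSGA method is \eqref{eq:iter} together with
\begin{equation}\label{eq:broyden}
\alpha_k=\Pi(B_k),\qquad
B_{k+1}=B_k+\frac{\bigl(F(w_{k+1})-F(w_k)-B_ks_k\bigr)s_k^T}{\|s_k\|^2}.
\end{equation}
If $s_k=0$, then $F(w_k)=0$, and we set $B_{k+1}=B_k$.

\begin{definition}
The radius of convergence $R_*=R_*(\eta,\tau;L,\omega)$ is the supremum of all
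$R\ge0$ with the following property. For every game in $\cG(L,\omega)$ and
every $w_0$ with $\|w_0-w_*\|\le R$, the LRSGA iterates with $B_0=H(w_0)$
converge to $w_*$.
\end{definition}

We work in the parameter range
\begin{equation}\label{eq:range}
0<\eta,\tau\le\frac1{8L^2}.
\end{equation}

\begin{lemma}\label{lem:step}
Consider a game in $\cG(L,\omega)$ and assume \eqref{eq:range}. If
$\tau L\|\alpha_k\|\le1/2$, then the step \eqref{eq:iter} satisfies
\[
\|w_{k+1}-w_*\|\le e^{-\eta/4}\|w_k-w_*\|,\qquad
\|s_k\|\le\tfrac{\sqrt5}{2}\,\eta L\|w_k-w_*\|.
\]
In particular, GDA and SGA converge from every initial point.
\end{lemma}

\begin{proof}
Set $v=w_k-w_*$ and $\Gamma=(I-\tau\alpha_k)F(w_k)$. Then
$\langle\Gamma,v\rangle\ge\frac12\|v\|^2$, and skew-symmetry gives
$\|\Gamma\|^2\le\frac54L^2\|v\|^2$. Thus
$\|v-\eta\Gamma\|^2\le(1-\eta+\frac54\eta^2L^2)\|v\|^2\le e^{-\eta/2}\|v\|^2$.
For SGA, the hypothesis holds because $\|A\|\le L$.
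\end{proof}

\section{Convergence analysis of the LRSGA method}\label{sec:conv}

By Lemma~\ref{lem:step}, it suffices to keep $\|B_k\|$ below $1/(2\tau L)$.
The analysis in \cite{VFCB} adds the errors of successive secant pairs. The
classical orthogonality of the update allows us to add their squares.

\begin{lemma}\label{lem:broyden}
Let $C$ be any matrix and let $s_k\ne0$. Set $u_k=s_k/\|s_k\|$ and
$r_k=(F(w_{k+1})-F(w_k)-Cs_k)/\|s_k\|$. Then
\begin{align}
\|B_{k+1}-C\|^2&\le\|B_k-C\|^2+\|r_k\|^2,\label{eq:spec}\\
\|B_{k+1}-C\|_F^2&=\|B_k-C\|_F^2-\|(B_k-C)u_k\|^2+\|r_k\|^2.\label{eq:frob}
\end{align}
\end{lemma}

\begin{proof}
With $E_k=B_k-C$, we have $E_{k+1}=E_k(I-u_ku_k^T)+r_ku_k^T$. Hence
$E_{k+1}E_{k+1}^T=E_k(I-u_ku_k^T)E_k^T+r_kr_k^T$. Taking norms and traces
gives the two claims.
\end{proof}

\begin{theorem}\label{thm:conv}
Consider a game in $\cG(L,\omega)$ and assume \eqref{eq:range}. Suppose that
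\[
\|B_0-H(w_*)\|\le\frac1{4\tau L},\qquad
\Phi(\|w_0-w_*\|)\le\frac{\eta}{256L^2\tau^2}.
\]
Then the LRSGA iterates satisfy $\|w_k-w_*\|\le e^{-\eta k/4}\|w_0-w_*\|$ for
all $k$. The first condition holds whenever $\|B_0\|\le L$, in particular for
$B_0=H(w_0)$ and for $B_0=0$.
\end{theorem}

\begin{proof}
Let $R=\|w_0-w_*\|$, and assume that the estimate holds up to index $k$. We
apply \eqref{eq:spec} with $C=H(w_*)$. For $j<k$, integration along the step
gives $\|r_j\|\le\omega(e^{-\eta j/4}R)$. Therefore
\[
\sum_{j<k}\|r_j\|^2\le4L^2+\int_0^\infty\omega(e^{-\eta s/4}R)^2\,ds
=4L^2+\frac4\eta\Phi(R).
\]
It follows that
$\tau^2L^2\|B_k-C\|^2\le\frac1{16}+\frac1{16}+\frac1{64}=\frac9{64}$, and so
$\tau L\|\alpha_k\|\le\tau L^2+\frac38\le\frac12$. Lemma~\ref{lem:step}
completes the induction. The last assertion follows from $2L\le1/(4\tau L)$.
\end{proof}

When $\eta/\tau^2$ is small, the usual bounded deterioration argument
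\cite{DS} gives a better radius.

\begin{proposition}\label{prop:length}
Consider a game in $\cG(L,\omega)$ with $M$-Lipschitz game Hessian, and assume
\eqref{eq:range}. If $B_0=H(w_0)$ and $\|w_0-w_*\|\le1/(20ML^2\tau)$, then the
estimate of Theorem~\ref{thm:conv} holds.
\end{proposition}

\begin{proof}
From \eqref{eq:spec} with $C=H(w_j)$, we obtain
\[
\|B_{j+1}-H(w_{j+1})\|\le\|B_j-H(w_j)\|+\tfrac32M\|s_j\|.
\]
If Lemma~\ref{lem:step} applies to all steps $j<k$, then
$\sum_{j<k}\|s_j\|\le5L\|w_0-w_*\|$. Thus $\tau L\|B_k-H(w_k)\|\le3/8$, and
the lemma applies to step $k$ as well.
\end{proof}

Restarts are mentioned in \cite[Remark~5.5]{VFCB} as a possible globalization.
The next result shows that infrequent restarts suffice.

\begin{corollary}\label{cor:restart}
Consider a game in $\cG(L,\omega)$, assume \eqref{eq:range}, and let
$1\le N\le1/(4L^4\tau^2)$ be an integer. Suppose that $B_k$ is reset to a
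matrix of norm at most $L$ for $k=0,N,2N,\dots$. Then the estimate of
Theorem~\ref{thm:conv} holds for every $w_0$.
\end{corollary}

\begin{proof}
By \eqref{eq:spec} with $C=0$, we have $\|B_k\|^2\le NL^2$ for all $k$. Hence
Lemma~\ref{lem:step} applies at every step.
\end{proof}

For scalar players, a large secant matrix forces consecutive steps to be
almost parallel on average. This yields global convergence of the unmodified
method.

\begin{theorem}\label{thm:scalar}
Consider a game in $\cG(L,\omega)$ with $m=n=1$. Assume \eqref{eq:range} and
$\tau\le\eta/(56L)$. Then, for every $w_0$ and every $B_0$, the LRSGA iterates
satisfy $\limsup_k\|w_k-w_*\|^{1/k}\le e^{-\eta/4}$.
\end{theorem}

\begin{proof}
We may assume that $F(w_k)\ne0$ for all $k$. Identify $\R^2$ with $\C$, so
that $\tau\alpha_k$ is multiplication by $it_k$ with $t_k\in\R$. Write
$F(w_{k+1})-F(w_k)=c_ks_k$, where $\Re c_k\ge1$ and $|c_k|\le L$, and set
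\[
\xi_k=\frac{F(w_{k+1})}{F(w_k)}=1-\eta c_k(1-it_k),\qquad
\epsilon_k=\frac{|t_k\Im\xi_k|}{|\xi_k|}.
\]
We first show that
\begin{equation}\label{eq:logxi}
\log|\xi_k|\le4\epsilon_k-\eta/2 .
\end{equation}
Suppose that $|t_k|\le2L$, so that $|\xi_k|\le2$. Taking the real part of
$(\xi_k-1)(1+it_k)$ gives $\Re(\xi_k-1)\le2\epsilon_k-\eta(1+t_k^2)$. Also
$|\xi_k-1|^2\le\eta^2L^2(1+t_k^2)$. Hence $|\xi_k|^2\le1+4\epsilon_k-\eta$,
which implies \eqref{eq:logxi}. Suppose instead that $|t_k|>2L$, and put
$a=2\eta L|t_k|\ge4\eta$. Then $|\Im\xi_k|\ge\eta|t_k|/2$ and
$|\xi_k|\le1+a\le3|t_k|/(4L)$. Thus $\epsilon_k\ge a/3$ and
$\log|\xi_k|\le a\le4\epsilon_k-\eta$.

Next, let $u_k=s_k/|s_k|$, $\gamma_k=|B_ku_k|$, and
$u_{k+1}=e^{i\vartheta_k}u_k$. Since $|B_{k+1}u_k|\le L$, we have
$|\sin\vartheta_k|\,|B_{k+1}(iu_k)|\le L+\gamma_{k+1}$. For every $2\times2$
matrix $B$ and unit vector $u$, we have
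$\|\Pi(B)\|\le\frac12(|Bu|+|B(iu)|)$. Applying this with $u=u_k$ to $B_{k+1}$
and to $B_{k+1}-B_k$ gives
\[
|t_{k+1}\sin\vartheta_k|\le\tau(L+\gamma_{k+1}/2),\qquad
|t_{k+1}-t_k|\le\tau(L+\gamma_k)/2 .
\]
The argument of $\xi_k$ is $\vartheta_k$ plus the argument of
$(1-it_k)/(1-it_{k+1})$. The sine of the latter angle is at most
$|t_{k+1}-t_k|/|1-it_k|$ in absolute value. Consequently,
\[
\epsilon_k\le|t_{k+1}\sin\vartheta_k|+2|t_{k+1}-t_k|
\le\tau(2L+\gamma_k+\gamma_{k+1}/2).
\]
By \eqref{eq:frob} with $C=0$, we have
$\sum_{j<k}\gamma_j^2\le\|B_0\|_F^2+kL^2$, and therefore
$\limsup_k k^{-1}\sum_{j<k}\gamma_j\le L$. Averaging \eqref{eq:logxi} now
gives $\limsup_k k^{-1}\log|F(w_k)|\le14\tau L-\eta/2\le-\eta/4$. The claim
follows from $\|w-w_*\|\le\|F(w)\|$.
\end{proof}

\section{Divergence analysis of the LRSGA method}\label{sec:div}

In this section, we prove a converse to Theorem~\ref{thm:conv}. In our
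examples, the iterates first approach the equilibrium along a thin helix in
the subspace $x=y$. Each turn of the helix adds a small skew-symmetric error
to $B_k$. The map $\Pi$ transfers this error to a plane in the subspace
$x=-y$, on which $B_k$ itself is exact. The iterates then escape along that
plane.

Throughout the construction, $m=n=3$, $\eta,\tau\in(0,1/8]$, and $b\in[0,1]$.
We identify $\R^3$ with $\R\times\C$, keeping the real scalar product, and set
$J(z,\zeta)=(0,-i\zeta)$. The reference game is the zero-sum game $f=-g=f_b$,
where
\[
f_b(x,y)=\tfrac12\|x\|^2+b\langle x,Jy\rangle-\tfrac12\|y\|^2,
\qquad\text{with game Hessian}\quad
H_b=\begin{pmatrix}I&bJ\\ bJ&I\end{pmatrix}.
\]
We use the orthogonal subspaces
\[
\mathcal L=\{((z,0),(z,0)):z\in\R\},\qquad
\mathcal V=\{((0,\zeta),(0,-\zeta)):\zeta\in\C\},
\]
and their sum $\mathcal U=\mathcal L\oplus\mathcal V$.

We first describe LRSGA on the subspace $x=y$ as a control system. A
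\emph{state} is a triple $(q,e,X)$, where $q,e\in\C$ and $X=(X^{jl})$ is a
real $2\times2$ matrix acting on $\C=\R^2$. For each state, we define
\begin{equation}\label{eq:tds}
t=X^{21}-X^{12}-\frac{\tau b}2,\qquad d=1+\langle e,q\rangle,\qquad
\sigma=\frac{(1-it)q-e}{d}.
\end{equation}

\begin{definition}
A sequence of states is \emph{admissible} if $q_0=e_0=0$, $X_0$ is
multiplication by $\frac\tau4(1-ib)$, all $d_k$ belong to $[1/2,2]$, and
\begin{align}
X_{k+1}&=X_k+(e_{k+1}-e_k)\langle\sigma_k,\cdot\,\rangle,\label{eq:X}\\
(1-\eta d_k)q_{k+1}&=q_k-\frac{4\eta d_k}{\tau}
\bigl(e_{k+1}+X_{k+1}\sigma_k\bigr).\label{eq:q}
\end{align}
Given $z_0>0$ and $\zeta_0\in\C$, its points $\xi_k=(z_k,\zeta_k)$ and values
$\varphi_k$ are defined by
\begin{equation}\label{eq:xi}
\xi_{k+1}=\xi_k-\eta z_kd_k(1,\sigma_k),\qquad\varphi_k=z_k(1,q_k).
\end{equation}
\end{definition}

Here $e_{k+1}$ is a free control, which determines $X_{k+1}$ and $q_{k+1}$.
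Notice that
\begin{equation}\label{eq:z}
(1-2\eta)z_k\le z_{k+1}\le(1-\eta/2)z_k .
\end{equation}

\begin{lemma}\label{lem:reduce}
Consider an admissible sequence with indices $0,\dots,N$, and let $p\in\R^6$.
Suppose that $F((\xi_k,\xi_k)+p)=(\varphi_k,\varphi_k)$ for $k\le N$. Then
LRSGA, started at $(\xi_0,\xi_0)+p$ with $B_0=H_b$, produces
$w_k=(\xi_k,\xi_k)+p$ for $k\le N$.

If $e_N=0$, then $B_N=H_b$ on $\mathcal U$ and $\alpha_N=0$ on $\mathcal L$.
Moreover, $I-\eta(I-\tau\alpha_N)H_b$ acts on $\mathcal L$ as multiplication
by $1-\eta$, and on $\mathcal V$ as multiplication of $\zeta$ by
\begin{equation}\label{eq:Lambda}
\Lambda=1-\eta(1+it_N)(1+ib).
\end{equation}
\end{lemma}

\begin{proof}
Define $\mathcal B_k(z,\zeta)=(z,\frac4\tau(ze_k+X_k\zeta))$ and
$\mathcal E_k=\mathcal B_k-I-bJ$, so that $\mathcal E_0=0$. We prove the
formula for $w_k$ by induction, together with
\[
B_k=H_b+\frac12\begin{pmatrix}\mathcal E_k&\mathcal E_k\\
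\mathcal E_k&\mathcal E_k\end{pmatrix}.
\]
For this matrix,
$\alpha_k=\left(\begin{smallmatrix}0&\mathcal K_k\\ \mathcal K_k&0\end{smallmatrix}\right)$,
where $\mathcal K_k=bJ+\frac14(\mathcal E_k-\mathcal E_k^T)$. Explicitly,
\[
\tau\mathcal K_k(z,\zeta)=(-\langle e_k,\zeta\rangle,\ ze_k+it_k\zeta).
\]
Thus both players take the step
$-\eta(I-\tau\mathcal K_k)\varphi_k=\xi_{k+1}-\xi_k$. Since
$B_k(\xi,\xi)=(\mathcal B_k\xi,\mathcal B_k\xi)$, formula \eqref{eq:broyden}
reduces to Broyden's update of $\mathcal B_k$ in $\R^3$. That update is the
unique matrix that agrees with $\mathcal B_k$ on $(1,\sigma_k)^\perp$ and maps
$\xi_{k+1}-\xi_k$ to $\varphi_{k+1}-\varphi_k$. By \eqref{eq:X} and
\eqref{eq:q}, $\mathcal B_{k+1}$ has these two properties.

Finally, $B_N=H_b$ on the subspace $x=-y$. If $e_N=0$, then $\mathcal E_N$ and
$\mathcal K_N$ annihilate $(1,0)$. In that case, $H_b$ and $I-\tau\alpha_N$
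act on $\mathcal V$ as $1+ib$ and $1+it_N$, respectively.
\end{proof}

By \eqref{eq:Lambda}, the plane $\mathcal V$ is unstable when $t_N$ is large.
The next lemma shows that oscillations of relative size $\hat h_k$ can make
$t$ large as soon as $\sum_k\hat h_k^2$ is of order $\tau^{-2}$. Its constants
are uniform in the ratio $\tau/\eta$, which we parametrize by
\[
\nu=\eta+\frac\tau4,\qquad\rho=\frac\eta\nu,\qquad
\theta=\frac{\tau}{4\nu}=1-\rho .
\]
We have $\nu\le1/4$, and hence $\eta\le\rho/4$.

\begin{lemma}\label{lem:pump}
For every $T\ge3$, there are $\delta\in(0,1/4)$ and $K\ge1$, depending only on
$T$, with the following property. Let $(\hat h_k)_{k\ge0}$ be positive and
nonincreasing, with
\begin{equation}\label{eq:h}
\hat h_0\le\delta\min\{1,\sqrt\eta/\tau\},\qquad
\hat h_{k+1}\ge(1-\delta\rho)\hat h_k,\qquad
\tau^2\sum_{k\ge0}\hat h_k^2\ge K .
\end{equation}
Then there are an infinite admissible sequence and numbers
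$0<h_k\le\hat h_k$ such that $h_k/\hat h_k\to0$, $X_k$ converges,
$\lim_kt_k>T$, and
\begin{equation}\label{eq:pumpbounds}
|q_k|\le K\eta h_k,\qquad|e_k|\le Kh_k,\qquad
|\zeta_k-\zeta_l|\le\eta z_kh_k\quad(l\ge k).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the control.}
Let $P\ge2$ be an integer and let $\gamma\in(0,1]$, both to be chosen. Define
real sequences by
\[
v_{jP+1}=(-1)^j\gamma,\qquad u_{jP+2}=(-1)^j\qquad(j\ge0),
\]
with all other terms zero, and set $U_k=u_k+i\theta v_k$. We determine
$e_{k+1}$ by requiring
\begin{equation}\label{eq:control}
(1-it_k)q_{k+1}-e_{k+1}=\nu h_{k+1}U_{k+1}.
\end{equation}
Let $N_0\le\infty$ be the first multiple of $P$ with $t_{N_0}\ge T+1$. We take
$h_k=\hat h_k$ for $k\le N_0$, and $h_{k+1}=(1-2\delta\rho)h_k$ for
$k\ge N_0$. Put $\epsilon=\delta\rho$. Since $\nu^3\le4\eta^3+\tau^3/16$,
condition \eqref{eq:h} gives
\begin{equation}\label{eq:small}
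\nu^2h_k^2\le\delta\epsilon,\qquad 1-2\epsilon\le h_{k+1}/h_k\le1 .
\end{equation}

\emph{Step 2: the scaled equations.}
Define $Q_k,G_k,Y_k,Z_k\in\C$ by
\[
q_k=\eta h_kQ_k,\qquad e_k=\tfrac\tau4h_kG_k,\qquad
X_k\zeta=\theta Y_k\Re\zeta+Z_k\Im\zeta .
\]
Then $Q_0=G_0=0$, $|Y_0|+|Z_0|\le1$, and
$t_k=\theta\Im Y_k-\Re Z_k-\tau b/2$. Equation \eqref{eq:control} becomes
\begin{equation}\label{eq:control2}
\rho(1-it_k)Q_{k+1}-\theta G_{k+1}=U_{k+1}.
\end{equation}
We argue by induction on $k$, under the hypothesis
\begin{equation}\label{eq:hyp}
|Y_j|,|Z_j|\le K_1,\qquad|Q_j|,|G_j|\le K_0\qquad(j\le k).
\end{equation}
The constants $K_1\le K_0$ are fixed in Steps 3 and 4. In this proof, the
constants in $\cO(\cdot)$ depend only on $K_0$, and $\delta$ is chosen last.

By \eqref{eq:tds}, we have $d_j=1+\cO(\eta\tau h_j^2)\in[1/2,2]$ and
$\sigma_j=\cO(\nu h_j)$ for $j\le k$. Hence \eqref{eq:X} gives
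$t_k-t_{k-1}=\cO(\tau\nu h_k^2)$, and \eqref{eq:control} yields
\begin{equation}\label{eq:sigma}
d_k\sigma_k=\nu h_kU_k-i(t_k-t_{k-1})q_k
=\nu h_k\bigl(U_k+\cO(\eta\tau h_k^2)\bigr).
\end{equation}
For $k=0$, the last expression is valid because $\sigma_0=U_0=0$. Since
$\eta\tau h_k^2\le4\theta\epsilon$, we obtain
$\sigma_k=\nu h_k(u_k+i\theta v_k+\cO(\theta\epsilon))$. Now insert
$X_{k+1}\sigma_k=X_k\sigma_k+|\sigma_k|^2(e_{k+1}-e_k)$ into \eqref{eq:q} and
divide by $\eta h_k$. This gives
\[
(1-\eta+\cO(\epsilon))Q_{k+1}+(1+\cO(\epsilon))G_{k+1}
=Q_k-Y_ku_k-Z_kv_k+\cO(\epsilon),
\]
where the error terms do not involve $Q_{k+1}$ or $G_{k+1}$. Together with
\eqref{eq:control2}, this is a linear system with determinant
$-1/\beta_k+\cO(\epsilon)$, where
\[
\beta_k=\frac1{1-\theta\eta-i\rho t_k},\qquad\lambda_k=\theta\beta_k,\qquad
|\beta_k|\le\frac87,\qquad
|\lambda_k|\le\frac{1-\rho}{1-\rho/4}\le1-\frac\rho2 .
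\]
For small $\delta$, the next state is therefore well defined. Solving the
system and using \eqref{eq:X}, we find
\begin{align}
Q_{k+1}&=\lambda_k(Q_k-Y_ku_k-Z_kv_k)+\beta_kU_{k+1}+\cO(\epsilon),
\label{eq:Q}\\
G_{k+1}&=Q_k-Y_ku_k-Z_kv_k-(1-\eta)Q_{k+1}+\cO(\epsilon),\label{eq:G}\\
Y_{k+1}-Y_k&=\nu^2h_k^2\bigl[(G_{k+1}-G_k)u_k+\cO(\epsilon)\bigr],
\label{eq:Y}\\
Z_{k+1}-Z_k&=\theta^2\nu^2h_k^2\bigl[(G_{k+1}-G_k)v_k+\cO(\epsilon)\bigr].
\label{eq:Z}
\end{align}
In particular, $Y$ and $Z$ change by $\cO(\epsilon)$ in one step. By
\eqref{eq:small}, their total variation after $N_0$ is
\begin{equation}\label{eq:tail}
\cO\Bigl(\sum_{k\ge N_0}\nu^2h_k^2\Bigr)=\cO(\delta).
\end{equation}
We now close the induction and prove that $N_0<\infty$. There are two cases,
separated by a threshold $\rho_0=\rho_0(T)$.

\emph{Step 3: the case $\rho\le\rho_0$.}
Take $P=2$, $\gamma=1$ and $K_1=2T+8$. Then $u_{j+2}=-u_j$ and $v_{j+2}=-v_j$
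for $j\ge1$. Hence the sum of $U_{j+1}-Y_ju_j-Z_jv_j$ over four consecutive
indices $j\ge1$ is $\cO(\epsilon)$. Moreover, $|\beta_j-1|/\rho$ and
$|\lambda_j-1|/\rho$ are bounded in terms of $K_1$ alone. Applying
\eqref{eq:Q} four times gives
\[
|Q_{k+1}|\le(1-\rho/2)|Q_{k-3}|+C_1\rho+\cO(\delta\rho)\qquad(k\ge4),
\]
where $C_1$ depends only on $K_1$. After enlarging $C_1$, the values
$|Q_1|,\dots,|Q_4|$ are at most $C_1+\cO(\delta)$. Thus $|Q_j|\le2C_1+2$ for
$j\le k+1$ if $\delta$ is small. By \eqref{eq:G}, the bounds on $Q$ and $G$ in
\eqref{eq:hyp} propagate with $K_0=4C_1+K_1+5$.

By \eqref{eq:control2}, we have $G_j=-(u_j+iv_j)+\cO(\rho)$. Substitution into
\eqref{eq:Y} and \eqref{eq:Z} shows that, for $k\ge1$,
\[
\frac{(Y_{k+1}-Y_k,\ Z_{k+1}-Z_k)}{\nu^2h_k^2}=\cO(\rho)+
\begin{cases}(0,\,-1+i),&k\text{ odd},\\ (1+i,\,0),&k\text{ even}.\end{cases}
\]
We fix $\rho_0$ so small that this implies
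\[
t_{k+1}-t_k\ge\tfrac12\nu^2h_k^2,\qquad
|Y_{k+1}-Y_k|+|Z_{k+1}-Z_k|\le2(t_{k+1}-t_k).
\]
We have $X_1=X_0$ and $t_0\ge-1$, and $t_j\le T+2$ for $j\le N_0$. Hence
$|Y_j|+|Z_j|\le2T+7$ up to $N_0$. Together with \eqref{eq:tail}, this closes
the induction. Since $\nu\ge\tau/4$, the last condition in \eqref{eq:h} forces
$N_0<\infty$ when $K$ is large.

\emph{Step 4: the case $\rho>\rho_0$.}
Set $K_2=8/\rho_0+1$. Choose $c_1=c_1(T)\in(0,1)$ such that
$(1-\eta)\Re\beta_k\ge2c_1$ whenever $|t_k|\le T+K_2+2$, and take
\[
K_1=K_2+2+\frac2{c_1}(T+K_2+3).
\]
By \eqref{eq:Q}, we have $|Q_{k+1}|\le(1-\rho_0/2)|Q_k|+K_1+3$, so
$|Q_j|\le2(K_1+3)/\rho_0$ for $j\le k+1$. By \eqref{eq:G}, the bounds on $Q$
and $G$ propagate with $K_0=4(K_1+3)/\rho_0+K_1+1$. Let $P\ge4$ and
\[
\kappa=\gamma+(1-\rho_0/2)^{P-3}+P\delta/\gamma .
\]
We can make $\kappa$ as small as needed by choosing first $\gamma$ and $P$,
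and then $\delta$.

Consider a completed period that starts at $l=jP$, and put $\varsigma=(-1)^j$.
If $j\ge1$, the $P-3$ steps of \eqref{eq:Q} that precede $l$ have no forcing
apart from the error term. Hence $Q_l=\cO(\kappa)$, which also holds for
$j=0$. Equations \eqref{eq:Q} and \eqref{eq:G} now give, up to errors
$\cO(\kappa)$,
\begin{gather*}
Q_{l+1}=G_{l+1}=0,\qquad Q_{l+2}=\varsigma\beta_l,\qquad
G_{l+2}=-\varsigma(1-\eta)\beta_l,\\
G_{l+3}=\varsigma a_l(\beta_l-Y_l),\qquad\text{where }a_l=1-(1-\eta)\lambda_l.
\end{gather*}
Summing \eqref{eq:Y} and \eqref{eq:Z} over the period, we obtain
\begin{align}
Y_{l+P}-Y_l&=\nu^2h_l^2\bigl[-a_lY_l+(a_l+1-\eta)\beta_l+\cO(\kappa)\bigr],
\label{eq:YP}\\
Z_{l+P}-Z_l&=\gamma\theta^2\nu^2h_l^2\bigl[-(1-\eta)\beta_l+\cO(\kappa)\bigr].
\label{eq:ZP}
\end{align}
Here $\Re a_l\ge\rho_0/2$ and $|(a_l+1-\eta)\beta_l|\le24/7<4$. For small
$\kappa$, equation \eqref{eq:YP} shows that $|Y_{l+P}|\le|Y_l|$ whenever
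$|Y_l|\ge8/\rho_0$. Hence $|Y_l|\le K_2$ at all multiples of $P$.

If $l<N_0$ and $\Re Z_l\le\Re Z_0$, then $-K_2-2\le t_l<T+1$. For small
$\kappa$, equation \eqref{eq:ZP} then gives
\begin{equation}\label{eq:drift}
\Re(Z_l-Z_{l+P})\ge\frac{c_1\gamma}{16}\,\tau^2h_l^2,\qquad
|Z_{l+P}-Z_l|\le\frac2{c_1}\Re(Z_l-Z_{l+P}).
\end{equation}
By induction, \eqref{eq:drift} holds for all periods before $N_0$. At the
start of such a period, $t_l<T+1$ implies $\Re(Z_0-Z_l)\le T+K_2+3$, and
therefore $|Z_l|\le K_1-1$. The variation of $Y$ and $Z$ within a period and
after $N_0$ is $\cO(P\delta)\le1$. This closes the induction. Finally,
$\sum_j\hat h_{jP}^2\ge P^{-1}\sum_k\hat h_k^2$, so \eqref{eq:h} and
\eqref{eq:drift} force $N_0<\infty$ when $K$ is large.

\emph{Step 5: conclusion.}
In both cases $N_0<\infty$, so $h_k/\hat h_k\to0$. By \eqref{eq:tail}, $X_k$
converges and $\lim_k t_k>T$. The first two bounds in \eqref{eq:pumpbounds}
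hold if $K\ge K_0$. For the third, \eqref{eq:xi} and \eqref{eq:sigma} give
\[
\zeta_k-\zeta_l=\eta\nu\sum_{j=k}^{l-1}z_jh_j\bigl(U_j+\cO(\eta\delta)\bigr).
\]
The weights $z_jh_j$ decrease, and the nonzero terms of each of $(u_j)$ and
$(v_j)$ alternate in sign. Also $\sum_{j\ge k}\eta z_j\le2z_k$ by
\eqref{eq:z}. Thus
$|\zeta_k-\zeta_l|\le\eta\nu z_kh_k(2+\cO(\delta))\le\eta z_kh_k$.
\end{proof}

Next, we bring the oscillation to an exact stop.

\begin{lemma}\label{lem:stop}
Under the assumptions of Lemma~\ref{lem:pump}, there is a finite admissible
sequence with $q_N=e_N=0$ and $t_N>T$. If $z_0>0$ is arbitrary and $\zeta_0$
is chosen so that $\zeta_N=0$, then
\begin{equation}\label{eq:stop}
|q_k|\le K\eta\hat h_k,\qquad|\zeta_k|\le2\eta z_k\hat h_k\qquad(0\le k\le N).
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ and $t>3$ be the limits in Lemma~\ref{lem:pump}, and let $W$ be the
real matrix of multiplication by $1-it$. We linearize \eqref{eq:X} and
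\eqref{eq:q} at the state $(0,0,X)$ and the control $0$. The matrix $X_k$ is
constant to first order. With $c=4\eta/(\tau(1-\eta))$, the remaining
equations are
\[
\begin{pmatrix}q_{k+1}\\ e_{k+1}\end{pmatrix}
=\mathsf A\begin{pmatrix}q_k\\ e_k\end{pmatrix}+\mathsf Be_{k+1},\qquad
\mathsf A=\begin{pmatrix}\frac1{1-\eta}I-cXW&cX\\0&0\end{pmatrix},\qquad
\mathsf B=\begin{pmatrix}-cI\\ I\end{pmatrix}.
\]
By Hautus' test \cite{Hautus}, the matrix
$(\mathsf B,\mathsf A\mathsf B,\mathsf A^2\mathsf B,\mathsf A^3\mathsf B)$ has
rank four unless a complex left eigenvector of $\mathsf A$ annihilates
$\mathsf B$. Such a vector has the form $(\ell,c\ell)$. If $\mu$ is its
eigenvalue, then
\[
\ell X=\mu\ell,\qquad\mu\,\ell(I+cW)=\frac{\ell}{1-\eta}.
\]
Hence $\ell$ is a left eigenvector of $W$, so it is a multiple of $(1,\pm i)$.
The eigenvalues of $W$ have real part one, so $|\mu|\le8/7$. The equation
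$\ell X=\mu\ell$ now bounds all entries of $X$ by $8/7$. This contradicts
$t>3$.

The map from four consecutive controls to the final pair $(q,e)$ therefore has
a surjective derivative. Restrict the controls to a four-dimensional subspace
on which this derivative is invertible. By the implicit function theorem,
every state $(q,e,\tilde X)$ near $(0,0,X)$ can be steered to $q=e=0$ in four
steps. The controls depend smoothly on the state and vanish when $q=e=0$.
Hence they are bounded by a constant times $|q|+|e|$.

We apply these four steps at a large index $N-4$ of the sequence from
Lemma~\ref{lem:pump}. For $N-4\le k\le N$, the quantities $|q_k|$, $|e_k|$,
$|\sigma_k|$ and $|\zeta_k|/z_k$ are at most $Ch_{N-4}$. The constant $C$ may
depend on $\eta$, $\tau$ and $X$, but not on $N$. Since
$h_{N-4}/\hat h_N\to0$, all claims follow from \eqref{eq:pumpbounds} when $N$
is large.
\end{proof}

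We now realize this sequence by a game and make the iterates escape. For
$w\in\R^6$, let $w'$ and $w''$ be its orthogonal projections onto $\mathcal L$
and $\mathcal V$.

\begin{proposition}\label{prop:game}
Under the assumptions of Lemma~\ref{lem:pump}, suppose that $bT\ge1$ or
$\eta T\ge1$, and let $N$ be given by Lemma~\ref{lem:stop}. For every $z_0>0$,
there are $\psi\in C_c^\infty(\R^6\setminus\{0\})$ and $w_0$ with
$\|w_0\|\le2z_0$ such that the following statements hold.
\begin{itemize}
\item[(a)] For the game $f=-g=f_b+\psi$, we have $H(w_0)=H_b$, and the LRSGA
iterates with $B_0=H_b$ diverge geometrically.
\item[(b)] With a constant $K'$ depending only on $T$, we have
$\|D^2\psi\|\le K'\hat h_0$ and
\[
\|D^2\psi(w)-D^2\psi(\tilde w)\|\le K'\max_{k\le N}\hat h_k
\min\Bigl\{1,\frac{\|w-\tilde w\|}{\eta(1-2\eta)^kz_0}\Bigr\}.
\]
\end{itemize}
If $b=0$, the same conclusions hold, with another $\psi$, for the game
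$f=g=\frac12\|w\|^2+\psi$.
\end{proposition}

\begin{proof}
Take the sequence of Lemma~\ref{lem:stop} and a sufficiently small
$p\in\mathcal V\setminus\{0\}$. For $k\le N$, set
\[
w_k=(\xi_k,\xi_k)+p,\qquad\pi_k=(\varphi_k,\varphi_k)-H_bw_k,\qquad
r_k=\eta z_k/8 .
\]
By \eqref{eq:stop}, we have $\|\pi_k\|\le8K\eta z_k\hat h_k$. By \eqref{eq:z},
the closed balls with centers $w_k$ and radii $r_k$ are pairwise disjoint.
They lie in $\{\|w\|\le2z_0\}$. Since $\|w_k'\|=\sqrt2z_k$ and $w_k''=p$, they
do not meet the set
\[
\mathcal S=\bigl\{w:\|w'\|\le\max\{\bar r,\|w''\|\}\bigr\},\qquad
\bar r=(1-\eta)\sqrt2\,z_N .
\]
Fix a smooth function $\chi$ that is supported in the open unit ball and
equals one near $0$. Define
\[
\psi(w)=\sum_{k=0}^N\chi\Bigl(\frac{w-w_k}{r_k}\Bigr)
\langle\Theta\pi_k,w-w_k\rangle,
\]
where $\Theta=\operatorname{diag}(I,-I)$ in the zero-sum case and $\Theta=I$
in the case $f=g$. In both cases, $F(w)=H_bw+\Theta\nabla\psi(w)$. Thus
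$F(w_k)=(\varphi_k,\varphi_k)$, $H(w_0)=H_b$, and $F(w)=H_bw$ on $\mathcal S$.
The second and third derivatives of the $k$th summand are bounded by absolute
multiples of $K\hat h_k$ and $K\hat h_k/r_k$. Any two points meet at most two
of the balls. Together with \eqref{eq:z}, this proves (b).

It remains to prove divergence. From now on, the constants in $\cO(\cdot)$ are
independent of $p$ and $k$. By Lemma~\ref{lem:reduce}, the first iterates are
$w_0,\dots,w_N$. Since $\Re\Lambda=1+\eta(bt_N-1)$ and
$|\Im\Lambda|\ge\eta t_N$, we have $|\Lambda|>1$. Put
$\bar w=(\xi_N,\xi_N)\in\mathcal L$ and $\Delta_k=B_k-B_N$. Since
$F(w_N)=\bar w$, the next step gives
\[
s_N=-\eta\bar w,\qquad w_{N+1}=(1-\eta)\bar w+p\in\mathcal S,\qquad
\Delta_{N+1}=\frac{H_bp\,s_N^T}{\|s_N\|^2}.
\]

We have $\mathcal U=\{(\xi,\Sigma\xi):\xi\in\R^3\}$ with
$\Sigma=\operatorname{diag}(1,-1,-1)$. A matrix $\Delta$ that has range in
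$\mathcal U$ and vanishes on $\mathcal U^\perp$ is of the form
$\left(\begin{smallmatrix}E&E\Sigma\\ \Sigma E&\Sigma E\Sigma\end{smallmatrix}\right)$.
Then $\Pi(\Delta)$ maps $(\xi,\Sigma\xi)$ to $(\tilde\xi,\Sigma\tilde\xi)$
with $\tilde\xi=\frac12(E-E^T)\xi$, so it preserves $\mathcal U$. Recall that
$B_N=H_b$ on $\mathcal U$. By induction, for $k\ge N+1$ and as long as the
iterates remain in $\mathcal S$, they belong to $\mathcal U$, the matrix
$\Delta_k$ has the above form, and
\begin{gather*}
w_{k+1}=(1-\eta)w_k'+\Lambda w_k''+\varepsilon_k,\qquad
\varepsilon_k=\eta\tau\,\Pi(\Delta_k)H_bw_k,\\
\Delta_{k+1}=\Delta_k\bigl(I-s_ks_k^T/\|s_k\|^2\bigr).
\end{gather*}

For $k=N+1$, the bounds $\|H_b\|\le\sqrt2$ and $\|w_{N+1}\|\le\|\bar w\|$ give
$\|\varepsilon_{N+1}\|\le2\tau\|p\|\le\|p\|/4$. Hence
$\|w_{N+2}''\|\ge\|p\|/2$, and $w_{N+2}\in\mathcal S$ for small $p$. Moreover,
$s_{N+1}=(1-\eta)s_N+\cO(\|p\|)$, so $\|\Delta_{N+2}\|=\cO(\|p\|^2)$. Later
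updates do not increase this norm.

Now let $k\ge N+2$, and suppose that the iterates $w_{N+1},\dots,w_k$ lie in
$\mathcal S$ and that $\|w_k''\|\ge\|p\|/2$. With
$m_k=\max\{\bar r,\|w_k''\|\}$, we have
\[
\|\varepsilon_k\|=\cO(\|p\|^2)\,m_k=\cO(\|p\|)\,\|w_k''\|.
\]
For small $p$, it follows that
\[
\|w_{k+1}''\|\ge\tfrac12(1+|\Lambda|)\|w_k''\|,\qquad
\|w_{k+1}'\|\le(1-\eta)m_k+\|\varepsilon_k\|\le m_k\le m_{k+1}.
\]
Thus $w_{k+1}\in\mathcal S$, the induction continues, and $\|w_k''\|$ grows
geometrically.
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{thm:div}
Let $L>1$ and let $\omega$ be a modulus.
\begin{itemize}
\item[(a)] There are $\varepsilon_0\in(0,1/(8L^2)]$ and $C_0>0$, depending
only on $L$, with the following property. If $0<\eta,\tau\le\varepsilon_0$ and
\begin{equation}\label{eq:budget}
\Phi(\eta R)\ge C_0\max\{1,\eta/\tau^2\},
\end{equation}
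then there are a zero-sum game in $\cG(L,\omega)$ and a point $w_0$ with
$\|w_0-w_*\|\le R$ from which LRSGA diverges.
\item[(b)] For all $\eta,\tau$ satisfying \eqref{eq:range}, there are a game
in $\cG(L,\omega)$ with $f=g$ and a point $w_0$ from which LRSGA diverges. In
particular, $R_*<\infty$.
\end{itemize}
In both cases, $m=n=3$, the losses are $C^\infty$ and quadratic outside a
compact set, $B_0=H(w_0)=H(w_*)$, and the divergence is geometric.
\end{theorem}

\begin{proof}
Set $\varepsilon=\min\{\frac12,\frac{L-1}{L+2}\}$ and $a=1/(1-\varepsilon)$.
Then $a\le2$ and $a(1+2\varepsilon)\le L$. Suppose that $b\le\varepsilon$,
that $\|D^2\psi\|\le\varepsilon$, and that $D^2\psi$ has modulus $\omega/2$.
After multiplying its losses by $a$, the game in Proposition~\ref{prop:game}
then belongs to $\cG(L,\omega)$ and has $w_*=0$. Multiplying the losses and
$B_0$ by $a$ has the same effect on the iterates as multiplying $\eta$ and
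$\tau$ by $a$. It therefore suffices to construct such a $\psi$ for the
parameters $a\eta$ and $a\tau$. They are at most $1/8$, and in case (a) they
still satisfy \eqref{eq:budget}. We denote them again by $\eta$ and $\tau$.

For (a), take $b=\varepsilon$, $T=2/\varepsilon$, $z_0=R/2$, and
\[
\hat h_k=c\min\{1,\sqrt\eta/\tau\}\,\omega(\varrho_k),\qquad
\varrho_k=(1-2\eta)^k\eta R .
\]
Here $c=c(L)>0$ is chosen so that $2Lc\le\delta$, $2LK'c\le\varepsilon$ and
$4K'c\le1$. The first condition in \eqref{eq:h} holds because $\omega\le2L$.
By \eqref{eq:concave}, we have $\hat h_{k+1}/\hat h_k\ge1-2\eta=1-2\nu\rho$.
This gives the second condition if $\varepsilon_0$ is so small that
$2\nu\le\delta$. Since $\log(\varrho_k/\varrho_{k+1})\le3\eta$, we also have
\[
\tau^2\sum_{k\ge0}\hat h_k^2\ge c^2\min\{\tau^2,\eta\}\,
\frac{\Phi(\eta R)}{3\eta}\ge\frac{c^2C_0}3 .
\]
The third condition follows with $C_0=3K/c^2$. By
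Proposition~\ref{prop:game}(b) and \eqref{eq:concave}, we have
$\|D^2\psi\|\le\varepsilon$, and $D^2\psi$ has modulus
$2K'c\,\omega\le\omega/2$.

For (b), take $b=0$, $T=1/\eta$ and a constant sequence $\hat h_k=h$. We
choose $h$ so small that \eqref{eq:h} holds and
$K'h\le\min\{\varepsilon,\omega(1)/2\}$. Since $N$ does not depend on $z_0$,
we may choose $z_0$ with $\eta(1-2\eta)^Nz_0=1$. Proposition~\ref{prop:game}
and \eqref{eq:concave} give the claim.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:step}, GDA and SGA converge globally in these games with the
same parameters. The divergence is thus caused entirely by the secant
approximation. Theorem~\ref{thm:scalar} shows that the examples cannot, in
general, be reduced to scalar players.
\end{remark}

Combining the convergence and divergence results, we obtain \eqref{eq:law}.

\begin{corollary}\label{cor:lip}
Let $\omega(r)=\min\{Mr,2L\}$, $c_0=1/(1024L^4)$, and
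$0<\eta,\tau\le\varepsilon_0$. Then
\[
\max\Bigl\{\frac1{20L^2\tau},\ 2L\sqrt{e^{c_0\eta/\tau^2}-1}\Bigr\}
\le MR_*\le\frac{2L}{\eta}\exp\bigl(C_0\max\{1,\eta/\tau^2\}\bigr).
\]
In particular, for fixed $L$, $M$ and $s>0$, the ratio of $\log R_*$ to
$\eta/\tau^2+\log(1/\tau)$ stays between two positive constants as
$\eta,\tau\to0$ with $\eta\ge\tau^s$.
\end{corollary}

\begin{proof}
Put $u=MR/(2L)$. Then $\Phi(R)=2L^2u^2$ for $u\le1$, and
$\Phi(R)=2L^2(1+2\log u)$ for $u\ge1$. Hence
$\log u\le\Phi(R)\le4L^2\log(1+u^2)$. The bounds now follow from
Theorem~\ref{thm:conv}, Proposition~\ref{prop:length} and
Theorem~\ref{thm:div}(a). For the last assertion, use
$\log(1/\eta)\le s\log(1/\tau)$.
\end{proof}

The same results identify the exact replacement for the Lipschitz assumption
on the game Hessian in the local theory.

\begin{corollary}\label{cor:dini}
Let $0<\eta,\tau\le\varepsilon_0$. The LRSGA method with $B_0=H(w_0)$ is
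locally convergent for every game in $\cG(L,\omega)$ if and only if
\[
\int_0^1\frac{\omega(r)^2}{r}\,dr<\infty .
\]
\end{corollary}

\begin{proof}
If the integral is finite, then $\Phi(R)\to0$ as $R\to0$, and
Theorem~\ref{thm:conv} applies. Otherwise, \eqref{eq:budget} holds for every
$R>0$. We apply the construction of Theorem~\ref{thm:div}(a) with radii
$R_j\to0$, obtaining functions $\psi_j$ and divergent trajectories. We choose
$R_{j+1}$ smaller than the distance from the origin to all earlier supports
and trajectories.

By the proof of Proposition~\ref{prop:game}, the support of $\psi_j$ lies in
$\{\|w\|\le R_j,\ \|w''\|<\|w'\|\}$. Every point of the $j$th trajectory
satisfies $\|w\|\le R_j$ or $\|w'\|\le\|w''\|$. Hence this trajectory avoids
the supports of all $\psi_l$ with $l\ne j$. The supports are disjoint and
$\sup\|D^2\psi_j\|\to0$, so $\psi=\sum_j\psi_j$ is of class $C^2$. Any two
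points still meet at most two balls, so $D^2\psi$ satisfies the same bounds as
before. We thus obtain a single game in $\cG(L,\omega)$ with divergent initial
points arbitrarily close to $w_*$.
\end{proof}

For example, if $\omega(r)$ behaves like $|\log r|^{-s}$ near zero, then local
convergence is guaranteed exactly when $s>1/2$.

\section{Conclusions}

The radius of convergence of the LRSGA method in strongly monotone games was
determined on the logarithmic scale. For a fixed ratio of the two parameters,
it is exponentially large in the inverse stepsize. It is nevertheless finite,
so LRSGA does not inherit the global convergence of SGA, even in strongly
convex minimization. The same analysis showed that the square-Dini condition
is the exact regularity requirement for local convergence. Restarts with a
period of order $\tau^{-2}$ restore global convergence and require no
additional derivatives.

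\section{Future Work}

Our examples describe the worst case. The games depend on $\eta$ and $\tau$,
and we have not shown that divergence occurs from an open set of initial
points. The dependence of the constants in \eqref{eq:law} on $L$ remains to be
determined, as does the polynomial factor in Corollary~\ref{cor:lip}. Games in
which a player has fewer than three variables are settled only in the case
covered by Theorem~\ref{thm:scalar}. It would also be useful to know the
radius of convergence in games that are monotone but not strongly monotone.

\end{document}
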